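# The Critical Cost Elasticity for a Unique Active Equilibrium in Smartphone Data Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master offers a reward that is split equally among collaborating smartphone users, provided that at least $k$ of them join. Duan et al. showed that users with independent, identically distributed private costs have a unique *common* decision threshold. This paper studies all active equilibria, meaning those that succeed with positive probability. Costs are independent, and each user may have a different continuous cost distribution $F_i$. We show that one scalar equation locates every threshold of every active equilibrium within a factor $1+1/k$.

We then ask how large the elasticities $cF_i'(c)/F_i(c)$ may be if the active equilibrium is to be unique for every population size and reward. For identical distributions the critical elasticity is exactly $k$. For different distributions it falls to $(2k^2)^{1/3}+O(k^{1/3})$. At larger constant multiples of $k^{2/3}$ and for large $k$, one reward can support both certain success and an arbitrarily small chance of success.

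**Index Terms:** Smartphone application, data acquisition, Bayesian game, equilibrium uniqueness

## 1 Introduction

Services such as live traffic maps are built from smartphone data, and they work only when enough users contribute. Each contributor gives up some privacy and battery energy, and only he knows what this costs him. A master who pays for the data must therefore predict how users will respond to a reward.

Duan et al. [1] model this as a two-stage game with a shared reward and a required number $k$ of collaborators. Their central result on private costs [1, Theorem 4] says that users with identically distributed costs have a unique common threshold, and join when their costs lie below it. Its proof does not consider equilibria in which users choose different thresholds. A footnote states, without proof, that the results extend to non-identical distributions.

This paper treats both issues, assuming independent costs with continuous distributions. The key results are as follows.

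- *Location of all equilibria:* We give a necessary and sufficient condition for an active equilibrium to exist. All thresholds of all active equilibria lie within a factor $1+1/k$ of one number (Theorem 1).
- *Sharp condition for identical users:* The equilibrium of [1] is the only active one if the cost elasticity is at most $k$. No larger bound suffices (Theorem 2).
- *Asymptotically sharp condition for heterogeneous users:* Let $\kappa=(k/2)^{1/3}$. The active equilibrium is unique if all elasticities are at most $k/(\kappa+12)$. For $k\ge3$, the bound $k/(\kappa-1)$ does not suffice (Theorem 3, our main result).
- *Consequences for the master:* At elasticities of order $k^{2/3}$ and for large $k$, two equilibria under the same reward can give very different profits (Theorem 4).

### 1.1 Related Work

The closest work is [1], whose data acquisition model we adopt. Yang et al. [2] study a shared reward for phone sensing in which users choose how much to sense. Participation games with a quorum also arise in blockchains [3], [4], where the analysis concerns known costs.

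Our question is related to uniqueness in entry games with private information. Tan and Yilankaya [5] show that a concave value distribution rules out asymmetric cutoff equilibria in auctions with participation costs. The pairwise comparison in our Theorem 2 follows their idea. Espín-Sánchez, Parra and Wang [6] give sufficient conditions for uniqueness with heterogeneous firms. In these entry models a rival hurts an entrant, whereas here he may also complete the quorum. We know of no earlier determination of the critical elasticity for the game of [1].

We use the univalence theory of [7], [8] and Efron's monotonicity theorem [9], [10]. Conditioning two independent copies on their sum is a standard device in correlation inequalities. The new step is the matrix inequality of Appendix D, together with the example that matches its leading constant.

## 2 Collaborations on Data Acquisition

### 2.1 System Model

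We use Model (A) of [1] and write $k\ge1$ for the required number $n_0$ of collaborators. There are $N>k$ users. User $i$ privately knows his cost $C_i$. Costs are independent, with publicly known continuous distribution functions $F_i$.

In Stage I the master announces a reward $R>0$. In Stage II the users decide simultaneously whether to join. If $n$ users join, a collaborator $i$ receives
$$(R/n-C_i)\mathbf 1_{\{n\ge k\}},$$
the other users receive zero, and the master earns $(V-R)\mathbf 1_{\{n\ge k\}}$.

We allow all Bayesian Nash equilibria, including mixed and asymmetric ones, and identify strategies that agree almost surely. An equilibrium is *active* if $P(n\ge k)>0$. This restriction is necessary, since for $k\ge2$ it is always an equilibrium for nobody to join.

Let $p_i$ be the probability that user $i$ joins, and let $n_{-i}$ count the other collaborators. We write $E[Y;\mathcal E]$ for $E[Y\mathbf 1_{\mathcal E}]$. Define
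$$A_i=E\Big[\frac1{n_{-i}+1};\,n_{-i}\ge k-1\Big],\qquad B_i=P(n_{-i}\ge k-1).$$
Let $G(p)=E[1/n\mid n\ge k]$, with $G(p)=1/k$ when $P(n\ge k)=0$. Let $g_i(p)$ be the value of $G$ after $p_i$ is replaced by 1. Then $g_i=A_i/B_i$ whenever $B_i>0$.

In an active equilibrium every $B_i$ is positive, and joining pays $RA_i-C_iB_i$. User $i$ therefore uses the threshold $\gamma_i=Rg_i(p)$. Active equilibria correspond exactly to the solutions of
$$p_i=F_i(Rg_i(p)),\qquad i=1,\dots,N,\tag{1}$$
that have at least $k$ positive coordinates.

**Definition 1 (Elasticity).** A distribution function $F$ has *elasticity at most* $\alpha>0$ if $F(c)/c^\alpha$ is nonincreasing on $(0,\infty)$.

This forces $F(c)>0$ for all $c>0$. For smooth $F$ it means $cF'(c)\le\alpha F(c)$. Exponential distributions and uniform distributions on $[0,\bar c]$ have elasticity at most 1.

### 2.2 Collaboration under Arbitrary Cost Distributions

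We first impose no condition on elasticity.

**Theorem 1 (Existence and Location of Equilibria).**

- An active equilibrium exists if and only if at least $k$ users have $F_i(R/k)>0$.
- The equation $\gamma=R\,G(F_1(\gamma),\dots,F_N(\gamma))$ has a unique solution $\bar\gamma$. In every active equilibrium, every threshold satisfies
$$\frac{k}{k+1}\,\bar\gamma\le\gamma_i\le\frac{k+1}{k}\,\bar\gamma .$$

The proof is in Appendix A. For comparison, the interval $(R/N,R/k)$ given in [1] spans a factor $N/k$. A narrow interval does not imply uniqueness, however, because a steep $F_i$ turns a small change of threshold into a large change of participation.

### 2.3 Collaboration under Identical Cost Distributions

**Theorem 2 (Stage II with Identical Users).** Let $F_i=F$ for all $i$, with $F(R/k)>0$. Exactly one active equilibrium has a common threshold, as in [1]. Moreover:

- If $F$ has elasticity at most $k$, there is no other active equilibrium.
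- For every $\alpha>k$, the game with $N=k+1$ and $F(c)=\min(1,c^\alpha)$, $c\ge0$, has an asymmetric active equilibrium for some $R$.

The proof is in Appendix B. Thus the uniqueness in [1] extends to all active equilibria only under a condition on $F$.

### 2.4 Collaboration under Heterogeneous Cost Distributions

#### 2.4.1 Analysis of Stage II

Let $\alpha^*(k)$ be the supremum of those $\alpha$ for which every game with quorum $k$ and elasticities at most $\alpha$ has a unique active equilibrium.

**Theorem 3 (Stage II with Heterogeneous Users).** Let $\kappa=(k/2)^{1/3}$.

(a) If every $F_i$ has elasticity at most $\max\{1,\,k/(\kappa+12)\}$, then there is exactly one active equilibrium, for every $N>k$ and $R>0$.

(b) If $k\ge3$ and $\alpha\ge k/(\kappa-1)$, then some game with all elasticities at most $\alpha$ has at least two active equilibria.

Consequently,
$$\alpha^*(k)=(2k^2)^{1/3}+O(k^{1/3}).$$

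The proof is in Appendices C–E. The bound 1 in part (a) comes from a standard scaling argument. The growing bound requires a different method.

To see where the exponent comes from, consider a core of $k$ nearly certain collaborators and a fringe that supplies $\lambda\ll1$ collaborators on average. Each group dilutes the other's share, which produces a feedback of strength about $\alpha^2\lambda/k$. The core's response to its own participation damps this feedback by only about $1+\alpha\lambda^2/2$. At $\lambda=\alpha/k$, the feedback wins once $\alpha^3>2k^2$. Part (a) shows that no other population is asymptotically worse.

As an application, let each cost be the sum of independent exponential privacy and energy losses, with arbitrary user-specific rates. Then $F_i(c)/c^2$ is a mixture of decreasing exponentials, so the elasticity is at most 2. Part (a) gives uniqueness for every $k\ge29$.

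The nearly certain core is essential. Without it, a bound linear in $k$ returns.

**Proposition 1.** Let $0<\eta<1$. Suppose that every $F_i$ has elasticity at most $2\eta k$ and satisfies $F_i((1+1/k)\bar\gamma)\le1-\eta$. Then the active equilibrium is unique.

The proof is in Appendix F.

#### 2.4.2 Analysis of Stage I

Suppose that costs are positive and Theorem 3(a) applies. The solution of (1) is unique and has a closed graph in $R$, so it is continuous in $R$. The master's profit $(V-R)P(n\ge k)$ at the active equilibrium is then continuous and positive on $(0,V)$, and it tends to zero at both ends. Hence an optimal reward exists.

At a larger constant multiple of $k^{2/3}$, the reward need not determine the profit even approximately.

**Theorem 4 (Profit under Multiple Equilibria).** Fix $R>0$, $\Lambda>0$ and $C$ with $C^3>4(1+\Lambda)^2$. For all large $k$, some game with $N=k+1$ and elasticities at most $Ck^{2/3}$ has two active equilibria at reward $R$ whose success probabilities are $1$ and $e^{-\Lambda}+o(1)$.

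The proof is in Appendix G.

## 3 Conclusion

This paper determines how elastic independent private costs may be before a shared reward stops selecting a single active equilibrium. The critical elasticity is $k$ for identical users and asymptotically $(2k^2)^{1/3}$ for heterogeneous users.

Several extensions remain open. We have not found the exact value of $\alpha^*(k)$ for $k\ge2$, and the constant 12 is not optimized. We have also not treated correlated costs, or Model (B) of [1], in which users bear their costs even after failure.

## Appendix A: Preliminaries and Proof of Theorem 1

Let $X_i$ be the indicator that user $i$ joins. We use two published results.

**(E)** ([9]; see [10, Lemma 2.2].) Let $p\in(0,1)^N$ and $0\le m<N$. The collaborator sets conditioned on $n=m$ and on $n=m+1$ can be coupled so that the first is contained in the second.

**(P)** ([7], [8].) Let $\Psi$ be differentiable on a closed box, and let all principal minors of its Jacobian be positive throughout the box. Then for distinct $p,p'$ in the box, some $i$ satisfies $(p_i'-p_i)(\Psi_i(p')-\Psi_i(p))>0$.

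### A.1 Proof of Theorem 1

We first show that $G$ is continuous and nonincreasing on $[0,1]^N$, and that
$$\tfrac{k}{k+1}G\le g_i\le G.\tag{2}$$

Continuity needs checking only at a point with fewer than $k$ positive coordinates. Let $O$ be its set of zero coordinates. For every $p$, a union bound gives $P(n\ge k+1)\le P(n\ge k)\sum_{j\in O}p_j$. So $G$ tends to $1/k$ at that point.

By continuity we may now assume $p\in(0,1)^N$. The derivative of $G$ in the log-odds of $p_i$ is $\operatorname{Cov}(X_i,1/n\mid n\ge k)$. This is nonpositive, because $E[X_i\mid n]$ is nondecreasing in $n$ by (E). Hence $G$ is nonincreasing and $g_i\le G$. Lowering $p_i$ to zero gives
$$G\le E\Big[\frac1{n_{-i}}\,\Big|\,n_{-i}\ge k\Big]\le\frac{k+1}k\,E\Big[\frac1{n_{-i}+1}\,\Big|\,n_{-i}\ge k\Big]\le\frac{k+1}k\,g_i,$$
which proves (2).

*Existence.* The condition is necessary because $\gamma_i\le R/k$. Conversely, (1) has a solution by Brouwer's theorem. If it has fewer than $k$ positive coordinates, then every $g_i$ equals $1/k$. Thus $p_i=F_i(R/k)$ for all $i$, and the condition fails.

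*Location.* The right side of the scalar equation is continuous, nonincreasing in $\gamma$, and lies in $[R/N,R/k]$. So $\bar\gamma$ exists and is unique. Put $\bar p_i=F_i(\bar\gamma)$.

Let $p$ be an active equilibrium and $\Gamma=RG(p)$. By (2), all its thresholds lie in $[k\Gamma/(k+1),\Gamma]$. If $\Gamma<\bar\gamma$, then $p\le\bar p$ and so $\Gamma\ge\bar\gamma$. If $k\Gamma/(k+1)>\bar\gamma$, then $p\ge\bar p$ and so $\Gamma\le\bar\gamma$. Both are contradictions. Hence $\bar\gamma\le\Gamma\le(k+1)\bar\gamma/k$, and the claim follows. ∎

### A.2 Interaction between two users

Let $p\in(0,1]^N$ and $i\ne j$. Let $S$ count the collaborators other than $i,j$, and let $S'$ be an independent copy of $S$. Both $A_i$ and $B_i$ are affine in $p_j$, so the quotient rule gives
$$\frac{\partial g_i}{\partial p_j}=-\frac{W_{ij}}{B_i^2},\qquad W_{ij}=E\Big[\frac1{S+1}-\frac1{S'+2};\,S\ge k-1,\ S'\ge k-2\Big].\tag{3}$$
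In particular $W_{ij}=W_{ji}$. The terms with $S'=k-2$ are nonpositive. Dropping them and using the symmetry of $S,S'$ gives
$$W_{ij}\le E\Big[\frac1{(S+1)(S+2)};\,S,S'\ge k-1\Big]\le B_i\,E\Big[\frac1{(S+1)(S+2)};\,S\ge k-1\Big].\tag{4}$$

Let $X'$ be an independent copy of $X$, and let $Z=X+X'$. Given $Z$, the differences $X_l'-X_l$ with $Z_l=1$ are independent fair signs. Write $\xi_d$ for a sum of $d$ independent fair signs. Define
$$\tau_{ij}=\sum_{l\ne i,j}Z_l,\qquad d_{ij}=\#\{l\ne i,j:Z_l=1\},$$
and define $\tau_i,d_i$ in the same way over $l\ne i$.

Condition on $Z$, and put $(\tau,d)=(\tau_{ij}+3,d_{ij}+1)$. The pair $(S+1,S'+2)$ has the law of $\big(\frac{\tau-\xi_d}2,\frac{\tau+\xi_d}2\big)$ given that the last sign is $+1$. For odd $\varphi$, symmetry gives
$$E[\varphi(\xi_d)\mid\text{last sign is }+1]=\tfrac1dE[\xi_d\varphi(\xi_d)].\tag{5}$$
Applying this to (3) yields
$$W_{ij}=E\,\omega(\tau_{ij}+3,d_{ij}+1),\qquad\omega(\tau,d)=\frac4d\,E\Big[\frac{\xi_d^2}{\tau^2-\xi_d^2};\,|\xi_d|\le\tau-2k\Big]\ge0.\tag{6}$$
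Similarly,
$$A_iB_i=E\,\chi(\tau_i+2,d_i),\qquad\chi(\tau,d)=E\Big[\frac{2\tau}{\tau^2-\xi_d^2};\,|\xi_d|\le\tau-2k\Big].\tag{7}$$

## Appendix B: Proof of Theorem 2

A common threshold solves $\gamma=Rg_1(F(\gamma),\dots,F(\gamma))$. The right side is continuous and nonincreasing, so there is exactly one solution. It is active, because $F(\gamma)=0$ would force $\gamma=R/k$.

Let $F$ have elasticity at most $k$, and suppose that an active equilibrium has $p_i>p_j$. Let $\phi(x)$ be the value of $g_i$ with $p_j$ replaced by $x$. Then $g_i=\phi(p_j)$ and $g_j=\phi(p_i)$.

Since $A_i\ge E[1/(S+2);S\ge k-1]$, inequality (4) gives $W_{ij}\le A_iB_i/k$. By (3), $-\phi'/\phi\le1/k$. Hence
$$k\log(g_i/g_j)\le p_i-p_j<\log(p_i/p_j).$$
But $p_i>p_j$ implies $\gamma_i>\gamma_j$, and then the elasticity bound gives $\log(p_i/p_j)\le k\log(g_i/g_j)$. This is a contradiction.

For $\alpha>k$, take $p=(1,\dots,1,s)$ and $R=(k+1)s^{1/\alpha}$. The last user's threshold is $s^{1/\alpha}$. Every other threshold is $s^{1/\alpha}(1+(1-s)/k)$, which exceeds 1 when $s<1$ is close to 1. So $p$ solves (1). ∎

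## Appendix C: Reduction to a Matrix Inequality

For $p\in(0,1]^N$, let $\Psi_i(p)=\log p_i-\alpha\log g_i(p)$. Let $H(p)$ be the symmetric matrix with
$$H_{ij}=W_{ij}\quad(i\ne j),\qquad H_{ii}=\frac{A_iB_i}{\alpha p_i}.$$
By (3), the Jacobian of $\Psi$ is $\operatorname{diag}(\alpha/(A_iB_i))\,H$.

**Lemma 1.** Let every $F_i$ have elasticity at most $\alpha$. If $H$ is positive definite on $(0,r]^N$, where $r\le1$, then at most one solution of (1) lies in that set.

*Proof.* All principal minors of the Jacobian are positive. Suppose that $p\ne p'$ are solutions. By (P), after possibly exchanging them, some $i$ has $p_i'>p_i$ and $\Psi_i(p')>\Psi_i(p)$. The first inequality implies $\gamma_i'>\gamma_i$. The elasticity bound then gives $\Psi_i(p')\le\Psi_i(p)$, a contradiction. ∎

**Lemma 2.** Let $p,p'\in(0,1]^N$. Suppose that $(p_i'-p_i)(\Psi_i(p')-\Psi_i(p))<0$ whenever $p_i\ne p_i'$. Then for any $R>0$ there are distributions of positive costs, with elasticity at most $\alpha$, for which both $p$ and $p'$ are active equilibria.

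*Proof.* Consider the points $(\log Rg_i(p),\log p_i)$ and $(\log Rg_i(p'),\log p_i')$. By hypothesis, they coincide or are joined by a segment with slope in $[0,\alpha]$. Extend to both sides with slope $\alpha$, and cap the height at zero. Take the result as the graph of $\log F_i$ against $\log c$. ∎

## Appendix D: Proof of Theorem 3(a)

Existence follows from Theorem 1, and all solutions of (1) lie in $(0,1]^N$.

First let the elasticities be at most 1. For $p\in(0,1)^N$, summing (4) gives
$$\sum_{j\ne i}p_jW_{ij}\le B_i\,E\Big[\frac1{n_{-i}+1};\,n_{-i}\ge k\Big]<A_iB_i.$$
Integrating (3) along a ray then gives $g_i(p/s)<s\,g_i(p)$ for $p\in(0,1]^N$ and $s>1$.

Given distinct solutions $p,p'$, let $s>1$ be the largest of all ratios $p_j'/p_j$ and $p_j/p_j'$, say $p_i'=sp_i$. Then $p'\ge p/s$, so $g_i(p')<s\,g_i(p)$. The elasticity bound gives $p_i'<sp_i$, a contradiction.

Now let $\alpha=k/(\kappa+12)$. By Lemma 1, it suffices to prove that $H$ is positive definite on $(0,1]^N$. Fix $v\ne0$ and write $v_i=p_iy_i$. For a set $L$ of users, put
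$$y_L=\sum_{i\in L}y_i,\qquad\|y\|_L^2=\sum_{i\in L}y_i^2.$$

### D.1 Random walk estimates

For integers $h$ and $d\ge0$ of equal parity, define
$$b(h,d)=P(|\xi_d|\le h),\qquad a(h,d)=\tfrac1dE[\xi_d^2;|\xi_d|\le h],$$
with $a(h,0)=b(h,0)$. The subscripts $-,0,+$ denote evaluation at $(h-1,d+1)$, $(h,d)$ and $(h+1,d-1)$, respectively. Truncation cannot raise the conditional second moment, so $a\le b$. Since each step has size one, $b_-\le b_0\le b_+$.

**Lemma 3.** Let $h\ge2$, $d\ge1$ and $u=P(\xi_d=h)$. Then
$$a_0-a_-=\frac{h(h+1)u}d,\qquad\frac{a_0^2}{a_-}-a_+\le\frac{9b_0}d.$$

*Proof.* If $h>d$, then $a_-=a_0=a_+=1$ and $u=0$. So assume $h\le d$.

We use the identity
$$a(h,d)=b(h,d)-\frac{(h+1)(d-h)}d\,P(\xi_d=h),\qquad0\le h\le d.$$
It holds at $h=d$. Both sides have the same increments in $h$, because $(d-h+2)P(\xi_d=h-2)=(d+h)P(\xi_d=h)$.

We have $b_-=b_0-u$ and $P(\xi_{d+1}=h-1)=(d+1)u/(d-h+2)$. The identity at $(h-1,d+1)$ thus gives $a_-=b_0-(h+1)u$, and the first claim follows.

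Apply the first claim at $(h+1,d-1)$, where $P(\xi_{d-1}=h+1)=(d-h)u/d$. Using $h\le d$, we obtain
$$2a_0-a_--a_+=\frac{(h+1)u\,(h^2+h-2d)}{d(d-1)}\le\frac{h^2(h+1)u}{d^2}.$$
The law of $\xi_d$ is symmetric and unimodal on its support. Therefore
$$b_0\ge(h+1)u,\qquad a_0\ge\frac{h(h+1)(h+2)u}{3d}.$$
It follows that $2a_0-a_--a_+\le3a_0/d\le3b_0/d$. It also follows that $a_0-a_-\le3a_0/(h+2)$, so $(a_0-a_-)/a_-\le3/(h-1)$. Hence
$$\frac{(a_0-a_-)^2}{a_-}\le\frac{3h(h+1)u}{(h-1)d}\le\frac{6b_0}d.$$
Adding the bounds $3b_0/d$ and $6b_0/d$ proves the second claim. ∎

### D.2 Simplifying the weights

From now on, $h=\tau-2k$ and $w(\tau)=4/\tau^2$. Define
$$U_i=E[w(\tau)b(h,d)]\quad\text{with }(\tau,d)=(\tau_i+2,d_i).$$
Then $U_i>0$. Since $\tau\ge2k$ whenever $b>0$, equation (7) gives $A_iB_i\ge kU_i$.

Split $\omega(\tau,d)=w(\tau)a(h,d)+e(\tau,d)$, where
$$e(\tau,d)=\frac4{d\tau^2}\,E\Big[\frac{\xi_d^4}{\tau^2-\xi_d^2};\,|\xi_d|\le h\Big].$$
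Let $W=W^\circ+W'$ be the corresponding split of (6). The arguments in (6) satisfy $\tau\ge m:=d+2$. We claim that
$$0\le e(\tau,d)\le27\,b(h,d)/\tau^3.\tag{8}$$

For $d=1$ this is immediate. For $d\ge2$, the integrand increases in $|\xi_d|$, so the truncated expectation is at most $b(h,d)$ times the full one. Now use
$$\frac1{\tau^2-x^2}\le\frac{m^2/\tau^2}{m^2-x^2},\qquad\frac{P(\xi_d=x)}{m^2-x^2}=\frac{P(\xi_m=x)}{m(m-1)}\qquad(|x|\le d),$$
together with $E\xi_m^4=3m^2-2m$ and $m\le\tau$. These give
$$e\le\frac{4b}{\tau^3}\cdot\frac{m(3m-2)}{(m-1)(m-2)}\le\frac{80b}{3\tau^3},$$
which proves (8).

Since $Z_j$ is independent of $(\tau_{ij},d_{ij})$ and $E[Z_j/2]=p_j$,
$$\sum_{j\ne i}p_jW'_{ij}=E\sum_{j\ne i}\frac{Z_j}2\,e(\tau_{ij}+3,d_{ij}+1).$$
Put $(\tau,d)=(\tau_i+2,d_i)$. The argument of $e$ is $(\tau-1,d+1)$ if $Z_j=2$, and $(\tau,d)$ if $Z_j=1$. Also $\sum_{j\ne i}Z_j=\tau-2$. By (8), the inner sum is at most
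$$\frac{27(\tau-2)\,b(h,d)}{2(\tau-1)^3}\le4w(\tau)b(h,d).$$
The last step holds because $32(\tau-1)^3-27\tau^2(\tau-2)=(\tau-4)^2(5\tau-2)\ge0$.

Thus $\sum_{j\ne i}p_jW'_{ij}\le4U_i$. The matrix $W'$ is symmetric and entrywise nonnegative, so the inequality $2y_iy_j\ge-y_i^2-y_j^2$ gives
$$v^{\mathsf T}Hv\ge\sum_{i\ne j}p_ip_jy_iy_jW^\circ_{ij}+(\kappa+8)\sum_ip_iy_i^2U_i.\tag{9}$$

### D.3 Conditioning on the sum of the two copies

Let $I=\{i:Z_i=2\}$ and $D=\{i:Z_i=1\}$. Now put $d=|D|$, $\tau=2|I|+d$ and $h=\tau-2k$. Let $w_-,w_0,w_+$ denote $w(\tau-1),w(\tau),w(\tau+1)$. Define
$$Q=w_-a_-y_I^2+w_0a_0y_Iy_D+\tfrac14w_+a_+y_D^2,$$
$$\Delta=w_0b_0\|y\|_I^2+\tfrac12w_+b_+\|y\|_D^2.$$
A term attached to an empty set is read as zero.

Replace $p_i$ by $Z_i/2$ and $p_ip_j$ by $Z_iZ_j/4$ inside the expectations, as above. This gives $\sum_ip_iy_i^2U_i=E\Delta>0$, and
$$\sum_{i\ne j}p_ip_jy_iy_jW^\circ_{ij}=E\big[Q-w_-a_-\|y\|_I^2-\tfrac14w_+a_+\|y\|_D^2\big].$$
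If $a_->0$, then $h\ge2$ and $\tau\ge4$, so $w_-\le\frac{16}9w_0$. The subtracted terms therefore total at most $\frac{16}9\Delta$. With $t=\kappa+6$, inequality (9) becomes
$$v^{\mathsf T}Hv\ge E[Q+t\Delta]+\tfrac29E\Delta.$$

It remains to prove $E[Q+t\Delta]\ge0$. By continuity, we may assume $p\in(0,1)^N$.

If $h\le0$ or $d=0$, then $Q\ge0$. If $h\ge3$ and $d\ge1$, complete the square in $y_I$. Using $w_0^2\le w_-w_+$, Lemma 3 and $y_D^2\le d\|y\|_D^2$, we get
$$Q\ge-\tfrac14w_+\Big(\frac{a_0^2}{a_-}-a_+\Big)y_D^2\ge-\tfrac94w_+b_0\|y\|_D^2\ge-\tfrac92\Delta.$$
Since $t>6$, only the levels $h=0,1,2$ remain. We bound their sum.

### D.4 The three lowest levels

Put
$$P_m=P(n=m),\qquad\hat w=w(2k+1),\qquad\theta=\frac{w(2k+1)}{w(2k+2)}\le1+\frac1k,\qquad\varepsilon=\frac6t<1.$$
By (E), there are coupled collaborator sets $T\subset T^+$, conditioned on sizes $k$ and $k+1$. Let $T'$ be an independent collaborator set conditioned on size $k+1$. Define
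$$L=T\cap T',\qquad\rho=|T\triangle T'|\ge1,\qquad K=E[y_L^2/\rho].$$

*Level $h=0$.* Here $Q\ge0$ and $\Delta\ge\hat w\,b_0(\|y\|_I^2+\frac12\|y\|_D^2)$. The factor $b_0$ is the probability, given $Z$, that both copies have size $k$. The bracket is the average of the squared norms of $y$ over the two copies. Since $\|y\|_T^2\ge y_L^2/k$,
$$E[Q+t\Delta;h=0]\ge\hat w\,tP_k^2\,E\|y\|_T^2\ge\hat wK\,\frac tkP_k^2.\tag{10}$$

*Level $h=1$.* Here $a_-=0$ and $a_0=b_0/d$, so
$$Q+t\Delta\ge\frac{\hat wb_0}d\Big(y_Iy_D+\frac t{2\theta}y_D^2\Big)\ge-\frac{\hat wb_0\theta}{2td}\,y_I^2.$$
Now $b_0$ is the probability, given $Z$, that the copies have sizes $k$ and $k+1$ in either order. Hence
$$E[Q+t\Delta;h=1]\ge-\hat wK\,\frac\theta tP_kP_{k+1}.\tag{11}$$

*Level $h=2$.* Here $w_-=\hat w$. For $d\ge2$, put $u=P(\xi_d=2)$. Then $a_0=8u/d$, $a_-=2u/d$ by Lemma 3, and $b_+\ge b_0\ge3u$. Completing the square gives
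$$\varepsilon w_-a_-y_I^2+w_0a_0y_Iy_D\ge-\frac{8u}\varepsilon w_+\|y\|_D^2\ge-\frac t2w_+b_+\|y\|_D^2.$$
Also $tw_0b_0\ge(t/\theta)\hat wa_-\ge\hat wa_-/\varepsilon$. Therefore
$$Q+t\Delta\ge\hat w\,a_-\big((1-\varepsilon)y_I^2+\|y\|_I^2/\varepsilon\big),\qquad a_-=\frac{2P(\xi_d=0)}{d+2}.$$
Both statements also hold for $d=0$.

The factor $P(\xi_d=0)$ is the probability, given $Z$, that both copies have size $k+1$. With $L^+=T^+\cap T'$ and $\rho^+=|T^+\triangle T'|$, we obtain
$$E[Q+t\Delta;h=2]\ge\hat wP_{k+1}^2\,E\Big[\frac2{\rho^++2}\big((1-\varepsilon)y_{L^+}^2+\|y\|_{L^+}^2/\varepsilon\big)\Big].$$
Since $\rho^+\le\rho+1$ and $\rho\ge1$, we have $2/(\rho^++2)\ge1/(2\rho)$. The set $L^+$ consists of $L$ and at most one further user. By Cauchy–Schwarz,
$$y_L^2\le\frac{y_{L^+}^2}{1-\varepsilon}+\frac{\|y\|_{L^+}^2}\varepsilon.$$
Thus
$$E[Q+t\Delta;h=2]\ge\hat wK\,\frac{(1-\varepsilon)^2}2P_{k+1}^2.\tag{12}$$

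Adding (10)–(12) gives
$$E[Q+t\Delta]\ge\hat wK\Big(\frac tkP_k^2-\frac\theta tP_kP_{k+1}+\frac{(1-\varepsilon)^2}2P_{k+1}^2\Big).$$
This quadratic form is nonnegative if $t^3(1-\varepsilon)^2\ge\theta^2k/2$. As $t(1-\varepsilon)=\kappa$ and $k/2=\kappa^3$, the condition reads $\kappa+6\ge\theta^2\kappa$. It holds because $\theta^2\le1+3/k$ and $\kappa\le k$. Hence $H$ is positive definite. ∎

## Appendix E: Proof of Theorem 3(b)

If $\kappa<2$, then $\alpha>k$ and Theorem 2 applies. So let $\kappa\ge2$. Put $\beta=k/\alpha\le\kappa-1$, $\lambda=1/\kappa$ and $\delta=1/(k(k+1))$.

Take $k$ core users with probability 1 and $M$ fringe users with probability $\lambda/M$. We bound the entries of $H$.

*Two core users.* In (6), we have $(\tau^2-\xi_d^2)/4\ge k(k+1)$ whenever $0<|\xi_d|\le\tau-2k$. Applying (5) in reverse gives
$$W_{ij}\le\delta\,E[S'+1-S;\,S\ge k-1,\ S'\ge k-2].$$
Here $S=k-2+Y$ with $Y\sim\mathrm{Bin}(M,\lambda/M)$. The right side equals $\delta(1-(1+\lambda)P(Y=0))$. As $M\to\infty$, it tends to $\delta(1-(1+\lambda)e^{-\lambda})\le\delta\lambda^2/2$.

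*Other pairs.* Here $S\ge k-1$ surely, so $W_{ij}=E[1/((S+1)(S+2))]\le\delta$. For a core user and a fringe user, $S=k-1+Y$ with $EY\le\lambda$. Hence
$$W_{ij}\ge\delta\,E[(1+Y/k)^{-2}]\ge\delta(1-2\lambda/k)=\delta(1-\kappa^{-4}).$$

*Diagonal.* We have $A_iB_i\le1/k$ on the core and $A_iB_i\le1/(k+1)$ on the fringe.

Let $v_i=\kappa^2/k$ on the core and $v_i=-1/M$ on the fringe. Using $\beta(k+1)/k\le\kappa$, we obtain
$$\begin{aligned}\limsup_{M\to\infty}\frac{v^{\mathsf T}Hv}\delta&\le\kappa^4\Big(\frac{\lambda^2}2+\frac{\beta(k+1)}{k^2}\Big)-2\kappa^2(1-\kappa^{-4})+1+\frac\beta\lambda\\&\le1-\kappa+\frac2{\kappa^2}<0.\end{aligned}$$

So $H$ has a negative eigenvalue for large $M$. By continuity, it also has one at some nearby $p\in(0,1)^N$. Let $z$ be a corresponding eigenvector, and let $p'=p+sz$ with $s>0$ small. For each $i$ with $z_i\ne0$, the Jacobian formula shows that $\Psi_i(p')-\Psi_i(p)$ has the sign opposite to $z_i$. Lemma 2 now gives two active equilibria.

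Finally, parts (a) and (b) give $\kappa-1\le k/\alpha^*(k)\le\kappa+12$ for $k\ge3$. Since $k/\kappa=(2k^2)^{1/3}$, the asymptotic formula follows. ∎

## Appendix F: Proof of Proposition 1

By Theorem 1, an active equilibrium exists, and all of them lie in $(0,1-\eta]^N$. We apply Lemma 1 with $\alpha=2\eta k$.

First we show that $\omega(\tau,d)\le2\chi(\tau,d)/(2k+1)$ for $d\ge1$. Let $S,S'=(\tau-3\mp\xi_{d-1})/2$. The first inequality of (4) uses only the exchangeability of $S,S'$, so
$$\omega\le E\Big[\frac1{(S+1)(S+2)};\,S,S'\ge k-1\Big].$$
Averaging over the last sign in (7) gives
$$\chi\ge\frac12E\Big[\frac1{S+1}+\frac1{S+2};\,S,S'\ge k-1\Big]\ge\frac{2k+1}2\,\omega.$$

Write $v_i=2p_i(1-p_i)y_i$, and note that $2p_i(1-p_i)=P(i\in D)$. Use the notation of Section D.3, and evaluate $\omega$ and $\chi$ at $(\tau+1,d-1)$. The off-diagonal part of $v^{\mathsf T}Hv$ is
$$E[\omega\,(y_D^2-\|y\|_D^2);\,d\ge2]\ge-\tfrac2{2k+1}E[\chi\|y\|_D^2].$$
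Since $2(1-p_i)/\alpha\ge1/k$, the diagonal part is at least $\frac1kE[\chi\|y\|_D^2]$. This expectation is positive for $v\ne0$, and $1/k>2/(2k+1)$. So $H$ is positive definite on $(0,1-\eta]^N$. ∎

## Appendix G: Proof of Theorem 4

Let $\alpha=Ck^{2/3}$ and $\epsilon=k^{-1/3}$. The hypothesis on $C$ lets us choose $\sigma$ with
$$2\Lambda/\sqrt C<\sigma<C\Lambda/(1+\Lambda).$$
Put $s=\sigma\epsilon/(2\Lambda)$ and $s'=s(1+\sigma\epsilon)$. Consider the profiles
$$p=(1,\dots,1,s),\qquad p'=\Big(\frac k{k+\Lambda},\dots,\frac k{k+\Lambda},s'\Big).$$

For $N=k+1$, we have
$$g_i=\frac1k\Big(1-\frac{q_i}{k+1}\Big),\qquad q_i=\Big(1+\sum_{j\ne i}\frac{1-p_j}{p_j}\Big)^{-1}.$$
Using primes for values at $p'$, this gives $\alpha\log(g_i'/g_i)=C\epsilon\,(q_i-q_i')(1+O(1/k))$.

For the last user, $q_N=1$ and $q_N'=1/(1+\Lambda)$. So for large $k$,
$$\alpha\log\frac{g_N'}{g_N}\sim\frac{C\Lambda}{1+\Lambda}\,\epsilon>\sigma\epsilon\sim\log\frac{p_N'}{p_N}.$$

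For $i\le k$, we have $q_i=s$ and
$$q_i'=s'-\Lambda s'^2+O(\epsilon^3)=s+\frac{\sigma^2}{4\Lambda}\epsilon^2+O(\epsilon^3).$$
So for large $k$,
$$\alpha\log\frac{g_i}{g_i'}\sim\frac{C\sigma^2}{4\Lambda k}>\frac\Lambda k\sim\log\frac{p_i}{p_i'}.$$

In both comparisons the leading constants differ strictly, so Lemma 2 applies for large $k$. The success probability is 1 under $p$. Under $p'$ it is $(1+\Lambda/k)^{-k}+O(s')$, which tends to $e^{-\Lambda}$. ∎
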